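# When Can Unlabeled Samples Pay for the Number of Classes? Minimax Theory for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error of linear $K$-class classification depends on $K$ when unlabeled samples are unlimited. For $K\ge3$, separable labels and every atomless marginal, the minimax error with $n$ labels is, up to universal constants, the minimum over subspaces $V$ of $K\dim V/n$ plus the mass outside $V$. The supervised multi-class SVM attains this rate. The lower bound persists, capped at $t$, when the learner is also given a linear classifier with at most $K/2$ classes within distance $t$ of the target. In this local problem, atoms change the answer. With only four features and a bias, there are marginals on which unlabeled samples divide the number of labels by a factor of order $K$. Up to logarithmic factors, we also determine the rates for low-rank classifiers under atomless marginals and for agnostic learning under all marginals.

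## 1 Introduction

A linear classifier with $K$ classes and $d$ features has about $Kd$ parameters, so labeling is expensive when classes are numerous. Li et al. [2019] proposed that unlabeled samples can take over this cost. They stated a bound of order $K/\sqrt{n+u}+1/n$ for $n$ labeled and $u$ unlabeled samples, in which $K$ disappears as $u$ grows.

A worst-case lower bound does not settle the question behind this proposal. It exhibits one bad marginal, while semi-supervised methods are designed for favorable ones, such as marginals with clusters or low-dimensional structure. In this paper, we find the price of the classes for each marginal separately. For $K\ge3$ and the 0-1 loss, we prove the following.

- **Without atoms, labels pay for the classes.** For every atomless marginal and separable labels, we determine the minimax error up to a universal constant. It is attained without unlabeled samples. The lower bound also holds locally, around every linear classifier that uses at most half of the classes.
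- **With atoms, unlabeled samples can pay instead.** We construct local problems of radius $t$ in dimension five that need $\Omega(K/t)$ samples in total, of which only $\mathcal O(1/t)$ must be labeled.
- **Low rank and noise allow at most logarithmic gains.** This holds for rank-constrained targets under atomless marginals, and for agnostic learning under arbitrary marginals.

The main tool is a geometric partition theorem. It cuts a distribution into convex regions, each of which retains its share of the linear independence in the data.

### 1.1 Related Work

Distribution-free multi-class rates are studied in [Daniely and Shalev-Shwartz, 2014; Pabbaraju, 2026], and margin bounds in [Lei et al., 2015; Maximov et al., 2018]. Learning with a known marginal goes back to [Benedek and Itai, 1991]. Ben-David et al. [2008] conjectured that this knowledge saves only a constant factor in labels, and verified this for simple classes on the line. Unbounded gains were later found for coordinate projections [Darnstädt et al., 2013; Golovnev et al., 2019]; see [Göpfert et al., 2019; Dughmi and Pour, 2026] for further developments.

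For binary halfspaces, tight marginal-specific bounds are known for uniform and log-concave distributions [Long, 1995; Balcan and Long, 2013]. We know of no earlier characterization for $K$-class linear classifiers that covers every atomless marginal, and of no earlier gain for them that grows with $K$ in fixed dimension.

Several ingredients are borrowed. The SVM bound is the classical leave-one-out argument [Vapnik, 1998], with the compression used in [Daniely and Shalev-Shwartz, 2014]. Linear multi-class predictors were shown to approximate trees of halfspaces in [Daniely et al., 2012]. Baum [1988] isolated $d$ points per linear unit under general position. Lemma 1 dispenses with general position by a standard matroid uncrossing step. Lemma 2 combines radial isotropy [Barthe, 1998; Forster, 2002] with an information inequality [Xu and Raginsky, 2017]. The idea of hiding a small cover in the marginal comes from the separations cited above.

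## 2 Problem Definition

### 2.1 Linear Multi-Class Classification

Inputs follow a Borel distribution $\mu$ on $\mathcal X=\{x\in\mathbb R^d:x_d=1\}$, where the last coordinate supplies the bias. A matrix $\mathbf W\in\mathbb R^{d\times K}$ defines the classifier
$$h_{\mathbf W}(x)=\arg\max_y\,[\mathbf W^Tx]_y,$$
with ties resolved toward the smallest label. Let $\mathcal H_K$ be the set of these classifiers, and let $\mathcal H_{K,\theta}$ contain those with $\operatorname{rank}\mathbf W\le\theta$. Repeating the first column shows that $\mathcal H_{K_0}\subseteq\mathcal H_K$ for $K_0\le K$.

**Remark 1.** Positive scaling does not change $h_{\mathbf W}$. Hence a positive upper bound on a norm of $\mathbf W$, or on the tail sum of its singular values, leaves $\mathcal H_K$ unchanged.

### 2.2 Definitions

A learner maps its samples and a test point to a label. It may be randomized and need not be linear.

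**Definition 1.** *For a class $\mathcal G$, let $R_n(\mathcal G,\mu)$ be the infimum over learners of the largest expected error over targets $h\in\mathcal G$, given $n$ independent examples $(x_i,h(x_i))$. Let $R^{\rm ag}_n(\mu)$ be the minimax expected excess error over $\mathcal H_K$, taken over all joint distributions with marginal $\mu$.*

The learner in Definition 1 may depend on $\mu$. A lower bound on either risk therefore holds for any number of unlabeled samples.

**Definition 2.** *The local class of radius $t$ around $h_0$ is*
$$\mathcal H_K(h_0,t)=\{h\in\mathcal H_K:\mu(h\ne h_0)\le t\}.$$

One may think of $h_0$ as a known pseudo-labeler of accuracy at least $1-t$. The case $t=1$ gives all of $\mathcal H_K$.

**Definition 3.** *For $q>0$, the subspace complexity of $\mu$ is*
$$\tau_K(q)=\min_{V,F}\big\{q\,(K\dim V+|F|)+\mu(\mathcal X\setminus(V\cup F))\big\},$$
*where $V$ ranges over linear subspaces and $F$ over finite sets.*

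Let $\mu_q$ be $\mu$ with every atom heavier than $q$ reduced to mass $q$. Optimizing over $F$ gives
$$\tau_K(q)=\min_V\{qK\dim V+\mu_q(V^c)\}.\tag{1}$$
The minimum is attained, because $V\mapsto\mu_q(V)$ is upper semicontinuous on each compact Grassmannian. The function $\tau_K$ is concave, continuous and nondecreasing. It satisfies $\tau_K(q)\le\min\{1,qKd\}$, and $\tau_K(\lambda q)\le\lambda\tau_K(q)$ for $\lambda\ge1$.

Throughout, $c$ and $C$ denote positive universal constants.

## 3 Tight Error Bounds

This section states the results. All proofs are in Section 6.

**Theorem 1.** *Let $K\ge3$, $n\ge1$ and $\tau=\tau_K(1/n)$.*

*(a) For every $\mu$ and every target in $\mathcal H_K$, the supervised multi-class SVM has expected error at most $\tau$.*

*(b) If $\mu$ is atomless, $h_0\in\mathcal H_{K_0}$ with $1\le K_0\le K/2$, and $0<t\le1$, then*
$$c\min\{t,\tau\}\le R_n(\mathcal H_K(h_0,t),\mu)\le\min\{t,\tau\}.$$

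*(c) If $\mu$ is arbitrary and has $M$ atoms heavier than $1/(300n)$, then $R_n(\mathcal H_K,\mu)\ge c\tau-M/n$.*

Under the conditions of (b), one of two simple strategies is optimal up to a constant: keep the pseudo-labeler, or discard it together with the unlabeled samples.

**Corollary 1.** *Let $K\ge3$ and $d\ge2$. If $\mu$ gives zero mass to every proper subspace, in particular if it has a density on $\mathcal X$, then*
$$R_n(\mathcal H_K,\mu)=\Theta(\min\{1,Kd/n\}).$$

This follows by evaluating (1). It covers arbitrarily well separated Gaussian clusters, and also atomless marginals on the one-dimensional moment curve. Degenerate marginals give other rates. For example, atomless components of masses $p_i$ in linearly independent two-dimensional subspaces give $\tau=\sum_i\min\{p_i,2K/n\}$.

**Remark 2.** Let $(x,x')$ be a random edge of a similarity graph, with both endpoints distributed as $\mu$. Every $h\in\mathcal H_K(h_0,t)$ satisfies
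$$\mathbb P(h(x)\ne h(x'))\le\mathbb P(h_0(x)\ne h_0(x'))+2t.$$
So (b) also holds when the learner knows the graph and this smoothness guarantee. The hard targets may have rare classes and small margins, so gains under margin assumptions are not excluded.

Once atoms are allowed, the number of labels in the local problem can be made independent of $K$.

**Theorem 2.** *Let $d=5$ and $0<\gamma<1/4$. There are $c_\gamma,C_\gamma>0$ with the following property. For all sufficiently large $K$, and then all sufficiently small $t>0$, there are a linear classifier $h_0$ with at most $K/2$ classes and a finite family $\mathcal M$ of marginals such that:*

*(a) One learner, given $n\ge C_\gamma/t$ labeled and $u\ge C_\gamma K\log K/t$ unlabeled samples, has expected error at most $\gamma t$ for all $\mu\in\mathcal M$ and all targets in $\mathcal H_K(h_0,t)$.*

*(b) Every learner with $n+u\le c_\gamma K/t$ has expected error at least $t/4$ on some such marginal and target.*

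*In both parts the learner knows $h_0$, $t$ and $\mathcal M$, but not $\mu$.*

By Theorem 1(a), $\lceil5K/(\gamma t)\rceil$ labels suffice without unlabeled samples. For fixed $\gamma$, the label complexity thus falls from $\Theta(K/t)$ to $\mathcal O(1/t)$.

We next consider targets whose singular values vanish after the first $\theta$.

**Theorem 3.** *Let $\mu$ be atomless and $3\le\theta\le\min\{K,d\}$. Put*
$$\Phi=\min\{\tau_K(1/n),\ \tau_\theta(1/n)+\theta K/n\}.$$
*Then $R_n(\mathcal H_{K,\theta},\mu)\ge c\,\Phi$. For targets in $\mathcal H_{K,\theta}$, any learner returning a consistent member of that class has expected error at most $C\,\Phi\log(nK)$.*

Finally, we allow arbitrary label noise.

**Theorem 4.** *Let $K\ge3$, $a_l=16^{-l}\tau_K(256^l/n)$ and $\Psi=\sum_{l\ge0}a_l$. For every $\mu$, supervised empirical risk minimization over $\mathcal H_K$ has expected excess error at most $C\Psi\sqrt{\log K}$, and*
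$$R^{\rm ag}_n(\mu)\ge c\,\Psi/\log(2n).$$
*If $\mu$ is atomless, then $R^{\rm ag}_n(\mu)\ge c\,\Psi$.*

### 3.1 Comparison with Other Bounds

**Dimension bounds.** The rate $Kd/n$ is known as a worst-case rate. Corollary 1 shows that every marginal with a density is a worst case.

**Local Rademacher complexity bounds.** Formula (1) has the familiar form of a dimension term plus a tail. Here the tail is the probability mass outside a subspace, and the dimension term is divided by $n$ alone.

In particular, Theorem 1 of Li et al. [2019] cannot hold uniformly over $\mathbf W$. Apply it to a ramp loss and let $u\to\infty$. Every normalized classifier with zero empirical loss would have error $\mathcal O(\log(1/\delta)/n)$ with probability $1-\delta$, whatever the margin, $K$ and $d$. Taking the margin small contradicts Corollary 1. The step that fails is the identification of Rademacher averages over $n$ points with those over $n+u$ points.

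| Result | Class | Marginals | Conclusion |
|---|---|---|---|
| [Daniely and Shalev-Shwartz, 2014] | $K$-class linear | worst case | error $\tilde\Theta(Kd/n)$ |
| [Balcan and Long, 2013] | halfspaces | centered log-concave | error $\Theta(d/n)$ |
| [Golovnev et al., 2019] | projections of $\{0,1\}^d$ | a product family | labels divided by $\Theta(\log d)$ |
| Theorem 1 | $K$-class linear, $K\ge3$ | every atomless one | error $\Theta(\tau_K(1/n))$ |
| Theorem 2 | local $K$-class linear, $d=5$ | a family with atoms | labels divided by $\Omega(K)$ |

Table 1: Results for separable labels.

## 4 Algorithms

### 4.1 The Supervised Learner

The learner in Theorem 1(a) is the hard-margin SVM of [Crammer and Singer, 2001]:
$$\min_{\mathbf W}\|\mathbf W\|_F^2\quad\text{subject to}\quad[\mathbf W^Tx_i]_{y_i}-[\mathbf W^Tx_i]_y\ge1\quad\text{for all }i\text{ and }y\ne y_i.\tag{2}$$
This convex program is feasible for every target in $\mathcal H_K$. A small change of the biases removes all ties on the sample, and rescaling then gives the margin.

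### 4.2 Estimating the Rate from Unlabeled Samples

For atomless marginals, a single rank computation estimates the optimal rate before any label is collected.

**Proposition 1.** *Let $\mu$ be atomless, $s=\lceil n/K\rceil$, and let $Z$ be the rank of $s$ independent inputs. Then*
$$\mathbb EZ/s\le\tau_K(1/n)\le3\,\mathbb EZ/s,\qquad\operatorname{Var}Z\le\mathbb EZ.$$

## 5 Conclusion

For separable linear classification with at least three classes, knowing an atomless marginal improves the minimax error by at most a universal constant. With atoms, unlabeled samples can absorb the whole dependence on $K$ in a local problem.

We have not shown that the latter gain occurs for the unrestricted class $\mathcal H_K$, nor whether the logarithms in Theorems 3 and 4 are necessary. Our general lower bounds use a third class, and we make no claim for $K=2$.

## 6 Proof

We write $\|\nu\|$ for the total mass of a measure, and $\dim(V/E)=\dim V-\dim E$ for subspaces $E\subseteq V$.

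### 6.1 The Partition Theorem

We first cut off one large cap that has little mass in any low-dimensional subspace.

**Lemma 1.** *Let $\nu$ be a measure on a finite set $P\subset\mathcal X$, with all point masses at most $q$. Let $E$ be a subspace, and suppose some $v\in E^\perp$ is positive on $P$. Let $\Omega\subseteq\mathbb R^d$ be nonempty and open, with $\Omega+E^\perp=\Omega$.*

*Then there are $w\in\Omega$, vanishing nowhere on $P$, and a subspace $U\supseteq E$ such that the cap $S=\{x\in P:\langle w,x\rangle>0\}$ satisfies*
$$\nu(S\cap V)\le2q\dim(V/E)\quad\text{for all subspaces }V\supseteq E,\tag{3}$$
$$\nu(S)\ge q\dim(U/E)+\tfrac12\nu(P\setminus U).\tag{4}$$

*Proof.* Call $(w,U)$ admissible if $w\in\Omega$ vanishes nowhere on $P$, its cap satisfies (3), $U\supseteq E$, and $\nu(S\cap U)\ge q\dim(U/E)$. Subtracting a large multiple of $v$ from any element of $\Omega$ gives an empty cap, which is admissible with $U=E$.

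Take an admissible pair with $\dim U$ maximal. If $P\subset U$, we are done. Otherwise choose $v'\in U^\perp$ vanishing nowhere on $P\setminus U$. Choose its sign so that it is positive on at least half of the mass of $P\setminus U$.

Two distinct points of $\mathcal X$ are linearly independent. Hence $\langle v',y\rangle x-\langle v',x\rangle y\ne0$ for distinct $x,y\in P\setminus U$. Perturb $w$, keeping its cap, so that it is orthogonal to none of these vectors. The ray $w+sv'$, $s\ge0$, stays in $\Omega$. Along it, points change sides one at a time, and no point of $U$ changes sides.

Suppose that (3) fails somewhere on the ray. The first failure occurs when a point $x\notin U$ enters the cap and violates (3) for some $V\ni x$. The preceding cap $S$ satisfies (3), and $\nu(S\cap V)>2q\dim(V/E)-q$. Put $k=\dim V-\dim(U\cap V)\ge1$. Then
$$\begin{aligned}\nu(S\cap(U+V))&\ge\nu(S\cap U)+\nu(S\cap V)-\nu(S\cap U\cap V)\\&\ge q\dim(U/E)+2qk-q\\&\ge q\dim((U+V)/E).\end{aligned}$$
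This contradicts maximality. So (3) holds along the whole ray, and (4) holds for large $s$. □

Vectors $w_1,\dots,w_m$ define disjoint convex regions
$$D_j=\{x:\langle w_j,x\rangle>0,\ \langle w_k,x\rangle\le0\text{ for all }k<j\}.$$
Theorem 1 needs only the case $L=1$ of the next result.

**Theorem 5.** *Let $m\ge1$, and let $E_0\subseteq\dots\subseteq E_L$ be subspaces. For $1\le i\le L$, let $\nu_i$ be a finite measure on $\mathcal X\cap(E_i\setminus E_{i-1})$ with no atom heavier than $q_i>0$. Put*
$$\sigma_i=\min_{V\supseteq E_{i-1}}\{mq_i\dim(V/E_{i-1})+\nu_i(V^c)\}.$$
*There are $w_1,\dots,w_m$ with $\mu(w_j^\perp)=0$, and vectors $v_i$, such that the restrictions $\nu_{ij}$ of $\nu_i$ to $D_j\cap\{\langle v_i,x\rangle>0\}$ satisfy*
$$\nu_{ij}(V)\le3q_i\dim(V/E_{i-1})\ \text{ for all }V\supseteq E_{i-1},\qquad\sum_j\|\nu_{ij}\|\ge\sigma_i/7.$$
*If $E_0=\{0\}$, we may take $v_1=e_d$, so that $\nu_{1j}=\nu_1|_{D_j}$.*

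*Proof.* Layers with $\nu_i=0$ need no attention, and the others have $\sigma_i>0$. By Fubini's theorem, almost every $v_i\in E_{i-1}^\perp$ has $\nu_i(v_i^\perp)=0$. The minimum defining $\sigma_i$ is subadditive in the measure, as one sees by adding subspaces. So, after a possible change of sign, the restriction $\nu_i^+$ to $\{\langle v_i,x\rangle>0\}$ retains at least $\sigma_i/2$. When $E_0=\{0\}$, the choice $v_1=e_d$ retains everything.

Fix $\eta>0$. Intersections of a subspace with at most $m$ open or closed halfspaces form a VC class. By uniform convergence, there is a finitely supported measure $\hat\nu_i$ on $\mathcal X\cap E_i\cap\{\langle v_i,x\rangle>0\}$ that is within $\eta$ of $\nu_i^+$ on this class. Its point masses are at most $q_i+\eta$.

Start with $\Omega_1=\dots=\Omega_m=\mathbb R^d$ and process the layers in increasing order. In layer $i$, do the following for $j=1,\dots,m$.

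1. Apply Lemma 1 with $E_{i-1}$, $q_i+\eta$ and $\Omega_j$ to the points of $\hat\nu_i$ not captured by caps $1,\dots,j-1$.
2. Replace $\Omega_j$ by the set of vectors having the same strict signs as the vector just found on all points presented to cap $j$ so far.

The new $\Omega_j$ is nonempty, open and invariant under $E_i^\perp$, so the process can continue. At the end, choose $w_j\in\Omega_j$ with $\mu(w_j^\perp)=0$.

Let $T$ be the $\hat\nu_i$-mass captured in layer $i$. Some cap $j$ has mass at most $T/m$. By (4), its subspace $U$ satisfies $mq_i\dim(U/E_{i-1})\le T$. The mass outside $U$ is at most that of the earlier caps plus twice that of cap $j$, hence at most $2T$. Therefore
$$\sigma_i/2-2\eta\le3T.$$
Returning to $\nu_i^+$ changes the mass of each set by at most $\eta$. For sufficiently small $\eta$, this inequality and (3) give both claims. The case $V=E_{i-1}$ holds because $\nu_i(E_{i-1})=0$. □

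A halfspace inside one of these regions is hard to learn. We write $I$ for mutual information in nats.

**Lemma 2.** *Let $\nu$ be a finite measure with $\nu(V)\le3q\dim(V/E)$ for all subspaces $V\supseteq E$. There is a nondegenerate centered Gaussian vector $g$ in $E^\perp$ with the following property. If a function $f$ with values $\pm1$ is computed from any observation $\mathcal S$, then*
$$\mathbb E\,\nu\big(f\ne\operatorname{sign}\langle g,\cdot\rangle\big)\ge\|\nu\|/7-20q\,I(g;\mathcal S).$$

*Proof.* After projecting onto $E^\perp$ and normalizing, we may assume that $E=\{0\}$ and that $\nu$ lives on the unit sphere. By compactness of the Grassmannians, there is $\rho\in(0,1)$ with
$$\nu(\operatorname{dist}(x,V)\le\rho)\le4q\dim V\quad\text{for every }V.$$

For $0\prec A\preceq\mathrm{Id}$, put
$$G(A)=\int\log(x^TAx)\,d\nu-5q\log\det A.$$
Let $V_s$ be the span of the eigenvectors with eigenvalue at most $e^{-s}$. If $x^TAx<\rho^2e^{-s}$, then $\operatorname{dist}(x,V_s)\le\rho$. Since $\int_0^\infty\dim V_s\,ds=-\log\det A$, integration over $s$ gives
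$$G(A)\ge2\|\nu\|\log\rho-q\log\det A.$$
Hence $G$ has a minimizer $A$. Put $\hat x=A^{1/2}x/\|A^{1/2}x\|$. For a unit vector $e$, differentiate $G$ along $A^{1/2}(\mathrm{Id}-see^T)A^{1/2}$ at $s=0^+$. Minimality yields
$$\int\langle e,\hat x\rangle^2d\nu\le5q.$$

Let $g=A^{1/2}\xi$ with $\xi$ standard Gaussian. The error of a fixed $f$ is at least
$$\psi_f(\xi)=\int\min\{1,(-f(x)\langle\xi,\hat x\rangle)_+\}\,d\nu.$$
The mean of $\psi_f$ does not depend on $f$ and is at least $0.3\|\nu\|$. By Cauchy–Schwarz, $\psi_f$ is $\sqrt{5q\|\nu\|}$-Lipschitz, so it is sub-Gaussian with variance proxy $5q\|\nu\|$.

For variance proxy $\varsigma^2$, choosing $f$ from $\mathcal S$ changes the expectation by at most $\sqrt{2\varsigma^2I(\xi;\mathcal S)}$ [Xu and Raginsky, 2017]. The expected error is therefore at least
$$0.3\|\nu\|-\sqrt{10q\|\nu\|I(g;\mathcal S)}\ge0.15\|\nu\|-17q\,I(g;\mathcal S).\qquad\square$$

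### 6.2 Proof of Theorem 1

**Upper bound.** Solve (2) on $n+1$ examples. By the optimality conditions, the solution is a nonnegative combination of active constraint matrices $x_i(e_{y_i}-e_y)^T$. By Carathéodory's theorem, we may take these matrices to be linearly independent. Deleting an example that does not occur in the combination leaves the solution unchanged, so that example causes no leave-one-out error.

Fix $V$ and $F$. At most $K\dim V$ examples in the combination lie in $V$. At most $|F|$ leave-one-out errors occur in $F$, since a repeated input is classified correctly. By exchangeability, the expected error is at most
$$\frac{K\dim V+|F|}{n+1}+\mu(\mathcal X\setminus(V\cup F)).$$
This proves (a). The option of returning $h_0$ gives the upper bound in (b).

**Hard targets.** For (c), take $K_0=1$ and $q=1/(300n)$. For (b), use continuity to choose $0<q\le1/(300n)$ with
$$\tau_K(q)=\min\{\tau_K(1/(300n)),\,t/3\}\ge\min\{\tau,t\}/300.$$
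Put $m=\lfloor(K-K_0)/2\rfloor$, so that $K/6\le m\le K/2$. Apply Theorem 5 to the single layer $\nu_1=\mu_q$, with $E_0=\{0\}$, $E_1=\mathbb R^d$ and $q_1=q$.

Let $T=\mu_q(\bigcup_jD_j)$. We have $\sigma_1\ge\tau_K(q)/6$, and $T\le3qm\dim V+\mu_q(V^c)$ for every $V$. Thus
$$\tau_K(q)/42\le T\le\tfrac32\tau_K(q).\tag{5}$$

Give each region two new labels $j^+$ and $j^-$. Draw independent vectors $g_j$ from Lemma 2, applied to $\mu_q|_{D_j}$. Define $h$ to be $j^\pm$ on $D_j$ according to the sign of $\langle g_j,x\rangle$, and to equal $h_0$ elsewhere.

To approximate $h$ by linear classifiers, keep the scores of $h_0$ and give $j^\pm$ the scores
$$\Lambda^{m+1-j}\langle w_j,x\rangle\pm\langle g_j,x\rangle.$$
As $\Lambda\to\infty$, these members of $\mathcal H_K$ converge to $h$ almost everywhere. In case (b), (5) gives $\mu(h\ne h_0)\le t/2$, so they eventually lie in $\mathcal H_K(h_0,t)$. Changing a target on mass $\delta$ changes a learner's expected error by at most $(n+1)\delta$. It therefore suffices to prove the lower bound for $h$.

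**Information in the labels.** Let $\mathcal S$ consist of the sample and the learner's random seed. Given the inputs, each distinct sample point in $\bigcup_jD_j$ supplies at most one bit, and the other points supply none. By independence of the $g_j$,
$$\sum_jI(g_j;\mathcal S)\le I(g_1,\dots,g_m;\mathcal S)\le nT+M,$$
with $M=0$ in case (b).

On $D_j$, read the prediction $j^+$ as $+1$ and every other prediction as $-1$. This cannot increase the error. Summing Lemma 2 over the regions shows that the expected error is at least
$$T/7-20q(nT+M)\ge T/14-M/n.$$
Together with (5), this proves (b) and (c). □

### 6.3 Proof of Theorem 2

We prove (a) with $6\gamma$ in place of $\gamma$, which suffices after rescaling. The atoms will force the class biases to be Lipschitz on a graph. The rest of the marginal will select two hidden expanders in that graph.

**Step 1: the classes.** For every large even $N$, there is a connected 3-regular graph $\Gamma$ on $N$ vertices with spectral gap bounded below by a universal constant [Hoory et al., 2006]. By the Poincaré inequality, a function that changes by at most 1 along each edge has mean absolute deviation at most a universal constant $C_0$.

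Put $r=\lceil C_0/\gamma\rceil$. Let $B_v$ be the ball of radius $r$ around $v$, and note that $|B_v|\le\kappa:=3\cdot2^r$. Choose the largest even $N$ with $N2^\kappa\le K/2$.

The *base classes* are the pairs $(v,\omega)$ with $\omega\in\{\pm1\}^{B_v}$. They receive the smallest labels. Join $(v,\omega)$ to $(v',\omega')$ when $v,v'$ are adjacent and $\omega,\omega'$ agree on $B_v\cap B_{v'}$. Using distances in this new graph, define the metric
$$\rho(a,a')=\min\{1,\operatorname{dist}(a,a')/r\}.$$

For $z\in\{\pm1\}^N$, the set $A_z=\{(v,z|_{B_v}):v\in\Gamma\}$ is a copy of $\Gamma$. A path of length at most $r$ starting at $(v,\omega)$ preserves the bit at $v$. Hence $\rho(A_z,A_{-z})=1$.

**Step 2: the geometry.** Write $x=(y,1)$ with $y\in\mathbb R^4$. Assign to the base classes distinct points $u_a=(s_a,s_a^2,s_a^3,s_a^4)$. For a bias vector $b$, put
$$h^b(y)=\arg\max_a\{\langle u_a,y\rangle+b_a\},$$
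and let $h_0$ correspond to $b=0$. Call $b$ Lipschitz if $|b_a-b_{a'}|\le\rho(a,a')$ for all pairs. For Lipschitz $b$, the classifier $h^b$ equals $a$ on the open convex *core*
$$O_a=\{y:\langle u_a-u_{a'},y\rangle>\rho(a,a')\text{ for all }a'\ne a\}.$$

For each unordered pair $\{a,a'\}$, there is a point $p_{aa'}$ at which exactly these two classes maximize $\langle u_\cdot,y\rangle$. The nonconstant coefficients of $-(s-s_a)^2(s-s_{a'})^2$ give one. Different pairs have different tie hyperplanes, since any four of the $u_a$ are affinely independent. We can therefore perturb $p_{aa'}$ within its own tie hyperplane so that it lies on no other. Define the segments
$$J_{aa'}=\Big\{Rp_{aa'}+s\,\frac{u_a-u_{a'}}{\|u_a-u_{a'}\|^2}:|s|\le1\Big\}.$$

Fix $R$ so large that the following two properties hold.

- On $J_{aa'}$, the unbiased scores of $a$ and $a'$ exceed all others by more than 2. So, for Lipschitz $b$, the classifier $h^b$ predicts $a$ when $s>b_{a'}-b_a$ and $a'$ when $s<b_{a'}-b_a$.
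- For any two different segments $J,J'$, some set $(1-\lambda)J+\lambda J'$ with $0<\lambda<1$ lies in a single core.

The second property holds for large $R$ because a small step from $p_{aa'}$ toward another such point breaks the tie.

**Step 3: the atoms.** We claim that there is a finite set $Q\subset\bigcup_aO_a$ such that every $h\in\mathcal H_K$ agreeing with $h_0$ on $Q$ has the following properties.

(i) Each non-base label occurs on at most one segment.

(ii) There is a Lipschitz $b$ such that, on each segment containing only base labels, $h=h^b$ outside a fraction $\gamma$ of the segment.

Take increasing finite sets $Q_k$ whose union is dense in the cores. For large $k$, each compact set $(1-\lambda)J+\lambda J'$ from Step 2 lies in some $\operatorname{conv}(Q_k\cap O_a)$. Suppose a non-base label wins at points of both $J$ and $J'$. By the tie rule, its score strictly exceeds that of $a$ at both points. It then does so at their convex combination, and hence at a point of $Q_k\cap O_a$. This contradiction proves (i).

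Suppose that (ii) fails for every $k$. Take the base columns of a counterexample for each $k$, subtract their mean, and normalize to unit Frobenius norm. A subsequence converges to a nonzero system of scores $\langle u'_a,y\rangle+b'_a$, in which $a$ is a maximizer throughout $O_a$.

Letting $y$ tend to infinity shows that $\langle u'_a-u'_{a'},y\rangle$ is nonnegative on the cone where $h_0=a$, and nonpositive on the cone where $h_0=a'$. These cones share a facet. Hence
$$u'_a-u'_{a'}=\lambda_{aa'}(u_a-u_{a'})\quad\text{with }\lambda_{aa'}\ge0.$$
No three of the $u_a$ are collinear, so summing around triangles shows that all $\lambda_{aa'}$ equal one number $\lambda$.

Moving far along the shared facet shows that the infimum of $\langle u_a-u_{a'},y\rangle$ over $O_a$ is $\rho(a,a')$. Thus $|b'_a-b'_{a'}|\le\lambda\rho(a,a')$. If $\lambda=0$, the centered limit would be zero. So $\lambda>0$, and $b=b'/\lambda$ is Lipschitz. Uniform convergence of the scores on the finitely many segments now gives (ii) for large $k$ in the subsequence, a contradiction. This proves the claim.

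**Step 4: the marginals.** Define $\nu_z$ as follows. Draw independent uniform vertices $v,v'$, set $a=(v,z|_{B_v})$ and $a'=(v',-z|_{B_{v'}})$, and draw a uniform point of $J_{aa'}$. For $t<1/(2|Q|)$, let $\mathcal M$ consist of the marginals
$$\mu_z=(1-t)\operatorname{Unif}(Q)+t\nu_z.$$
Every atom is heavier than $t$. So $\mathcal H_K(h_0,t)$ is exactly the set of linear classifiers agreeing with $h_0$ on $Q$.

**Proof of (a).** A sampled point on a segment identifies its two classes. With probability at least $1-Ne^{-ut/N}\ge1-\gamma$, the unlabeled sample reveals $z|_{B_v}$ up to sign for every $v$. Since $\Gamma$ is connected, this determines $z$ up to a global sign, which is irrelevant because $\mu_z=\mu_{-z}$. If this event fails, return $h_0$, whose error is at most $t$.

For $\beta\in[-1,1]$, let $f_\beta$ equal $h_0$ on $Q$. On $J_{aa'}$, with $a\in A_z$ and $a'\in A_{-z}$, let it predict $a$ if $s>\beta$ and $a'$ otherwise.

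By (i) and (ii), the target is within $\nu_z$-distance $K/N^2+\gamma\le2\gamma$ of some Lipschitz $h^b$, once $K$ is large. On each of $A_z$ and $A_{-z}$, the mean absolute deviation of $b$ is at most $C_0/r\le\gamma$. So $h^b$ is within $\nu_z$-distance $\gamma$ of $f_\beta$, where $\beta$ is the difference of the two means.

Round $\beta$ to a grid of spacing $\gamma$. This gives $\mathcal O(1/\gamma)$ rules, one of which has error at most $4\gamma t$. Choose the rule with the fewest mistakes on the labeled sample. Each empirical error has variance at most $t/n$, so the selection adds $\mathcal O(\gamma^{-1}\sqrt{t/n})\le\gamma t$ in expectation. The total expected error is at most $6\gamma t$.

**Proof of (b).** Draw $z$ uniformly and take the target $h^b$ with $b_a=\rho(a,A_z)$. This $b$ is Lipschitz. The target labels $\nu_z$-almost every point by its class in $A_{-z}$. Reveal the labels of all $n+u$ samples.

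Condition on the test point coming from $\nu_z$, with vertices $v,v'$. Consider the event that $B_v$ and $B_{v'}$ are disjoint from each other and from all balls used by the training points. Its complement has probability at most
$$\kappa^2\big(1+4(n+u)t\big)/N\le1/2$$
when $c_\gamma$ is small and $K$ is large.

On this event, negate $z$ on $B_v\cup B_{v'}$, exchange $v$ and $v'$, and negate $s$. This measure-preserving involution fixes the training data and the test point, and changes the test label. The conditional error on the event is therefore at least $1/2$. The overall error is at least $t/4$. □

### 6.4 Proofs of Proposition 1 and Theorem 3

**Proposition 1.** For every $V$, the rank $Z$ is at most $\dim V$ plus the number of sample points outside $V$. Since $1/s\le K/n$, the first inequality follows.

Now let $V$ be the span of the sample. The expected increments of the rank are nonincreasing, so $\mathbb E\mu(V^c)\le\mathbb EZ/s$. If $n\ge K$, then $K/n\le2/s$, and (1) gives the second inequality. If $n<K$, then $s=Z=1$ and it is immediate.

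Finally, deleting one point lowers the rank by at most one, and at most $Z$ of the deletions lower it. The Efron–Stein inequality gives $\operatorname{Var}Z\le\mathbb EZ$. □

**Theorem 3, lower bound.** Since $\mathcal H_\theta\subseteq\mathcal H_{K,\theta}$, Theorem 1 gives the lower bound $c\,\tau_\theta(1/n)$.

Next let $P:\mathbb R^d\to\mathbb R^\theta$ keep the last coordinate and have independent Gaussian entries in its other rows. Almost surely, the image $\mu'$ of $\mu$ is atomless, and the projected sample in Proposition 1 has rank $\min\{\theta,Z\}$. Since $\mathbb EZ^2\le2(\mathbb EZ)^2$, the Paley–Zygmund inequality gives
$$\mathbb E\min\{\theta,Z\}\ge\min\{\theta,\mathbb EZ\}/16.$$
By Proposition 1, there is a $P$ for which $\mu'$ is atomless and has subspace complexity at least $c\min\{\theta K/n,\tau_K(1/n)\}$ at $q=1/n$.

Every $K$-class linear classifier of $Px$ belongs to $\mathcal H_{K,\theta}$. A learner under $\mu$ yields one under $\mu'$ with the same error: lift each input by sampling $x$ conditionally on $Px$. Theorem 1 applied to $\mu'$ therefore gives a second lower bound, $c\min\{\theta K/n,\tau_K(1/n)\}$. The larger of the two bounds is at least $c\,\Phi$.

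**Theorem 3, upper bound.** We use two standard facts.

- Any $k\ge p$ polynomials of degree at most two in $p$ variables have at most $(Ck/p)^p$ sign patterns [Pollack and Roy, 1993].
- If a class has at most $\Pi$ labelings on any $2n$ points, every consistent learner over it has expected error at most $C\log(2\Pi)/n$ [Blumer et al., 1989].

On a nonzero subspace $V$, the scores are polynomials of degree at most two in $p=\min\{K\dim V,\theta(\dim V+K)\}$ parameters. The expected error inside $V$ is thus at most $Cp\log(nK)/n$. The error outside is at most $\mu(V^c)$. Minimizing over $V$ gives $C\,\Phi\log(nK)$. □

### 6.5 Proof of Theorem 4

Put $q_l=256^l/n$ and $t_l=\tau_K(q_l)$. Let $(V_l,F_l)$ attain the minimum in Definition 3. When $q_l\ge1$, choose $V_l=\{0\}$ and $F_l=\emptyset$. Write $A_l=\mathcal X\cap(V_l\cup F_l)$.

**Upper bound.** Consider the error sets $\{(x,y):h(x)\ne y\}$, restricted to $x\in A_l$. On $k$ examples in $V_l$, they are determined by the signs of at most $kK$ linear forms in $K\dim V_l$ variables. By the sign-pattern bound, at most $CK\dim V_l\log K$ such examples can be shattered. At most one example can be shattered at each point of $F_l$. So the VC dimension is at most $C(t_l/q_l)\log K$.

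For a class of VC dimension $p$ inside a set of probability $\pi$, the expected uniform deviation is at most $C\sqrt{p\pi/n}$ [van der Vaart and Wellner, 1996]. The set $A_l\setminus\bigcup_{k>l}A_k$ has mass at most $t_{l+1}\le256t_l$, so it contributes at most $Ca_l\sqrt{\log K}$. The complement of all the $A_l$ has mass at most $a_0$. Summing these contributions proves the bound for empirical risk minimization.

**A general lower bound.** Take $m=\lfloor(K-1)/2\rfloor$. Consider any layers as in Theorem 5 with $\nu_i\le\mu$ and thresholds $\bar q_i\ge1/n$. Draw independent $g_{ij}\in E_{i-1}^\perp$ from Lemma 2, and put $\beta_i=(400n\bar q_i)^{-1/2}$.

Outside the regions $D_j$, let the label be 1. On $D_j$, let it be $j^\pm$ with probabilities $(1\pm\zeta_j(x))/2$, where
$$\zeta_j(x)=\sum_i\beta_i\,\frac{d\nu_{ij}}{d\mu}(x)\operatorname{sign}\langle g_{ij},x\rangle.$$
The layers are disjoint, so $|\zeta_j|\le1/20$.

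On $E_i\setminus E_{i-1}$, the sign of $\langle\sum_k\Lambda^kg_{kj},x\rangle$ tends almost everywhere to that of $\langle g_{ij},x\rangle$, because the terms with $k>i$ vanish. By the construction in Section 6.2, a Bayes classifier is therefore a limit of members of $\mathcal H_K$. With predictions on $D_j$ converted to signs $f_j$ as before, the excess error is at least
$$\sum_{i,j}\beta_i\,\nu_{ij}\big(f_j\ne\operatorname{sign}\langle g_{ij},\cdot\rangle\big).$$

A coin with probabilities $(1\pm\zeta)/2$ has divergence at most $\zeta^2$ from a fair coin. Conditioning on the other Gaussian vectors therefore gives $I(g_{ij};\mathcal S)\le n\beta_i^2\|\nu_{ij}\|$. Lemma 2 and Theorem 5 yield
$$R_n^{\rm ag}(\mu)\ge\Big(\frac17-\frac1{20}\Big)\sum_{i,j}\beta_i\|\nu_{ij}\|\ge c\sum_i\frac{\sigma_i}{\sqrt{n\bar q_i}}.\tag{6}$$

**Arbitrary marginals.** The single layer $\mu_{q_l}$ with threshold $q_l$ gives $R_n^{\rm ag}(\mu)\ge ca_l$. Only $\mathcal O(\log(2n))$ indices have $q_l<1$, and after them $a_l=16^{-l}$. Hence $\max_la_l\ge c\,\Psi/\log(2n)$.

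**Atomless marginals.** Here all $F_l$ are empty. Let $\mathcal I$ be the set of even or of odd nonnegative integers, whichever carries at least half of $\Psi$. Set $V_{-1}=\mathbb R^d$ and $t_{-1}=a_{-1}=0$, and define
$$U_l=\sum_{k>l,\ k\notin\mathcal I}V_k.$$
For $l\in\mathcal I$, use the layer $\mu|_{U_{l-2}\setminus U_l}$ with threshold $q_l$. Order the layers by decreasing $l$; only finitely many are nonempty. Write $\sigma^{(l)}$ for the corresponding quantity in Theorem 5.

For every $V\supseteq U_l$, formula (1) gives
$$t_l\le q_lK\dim(V/U_l)+\mu(U_{l-2}\setminus V)+q_lK\dim U_l+t_{l-1}.$$
Also $K\dim V_k\le t_k/q_k$ and $K\le6m$. Minimizing over $V$ and multiplying by $16^{-l}$, we obtain
$$6\cdot16^{-l}\sigma^{(l)}\ge a_l-\sum_{k>l,\ k\notin\mathcal I}16^{l-k}a_k-\frac{a_{l-1}}{16}.$$
Sum over $l\in\mathcal I$. Each $a_k$ with $k\notin\mathcal I$ is subtracted with total weight below $1/7$, so the right-hand sides sum to at least $\Psi/3$. Since $\sqrt{nq_l}=16^l$, inequality (6) gives $R_n^{\rm ag}(\mu)\ge c\,\Psi$. □

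## References

[Balcan and Long, 2013] M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

[Barthe, 1998] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

[Baum, 1988] E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 1988.

[Ben-David et al., 2008] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

[Benedek and Itai, 1991] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

[Blumer et al., 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[Crammer and Singer, 2001] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2, 2001.

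[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Daniely et al., 2012] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*, 2012.

[Darnstädt et al., 2013] M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.

[Dughmi and Pour, 2026] S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

[Forster, 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[Golovnev et al., 2019] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

[Göpfert et al., 2019] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.

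[Hoory et al., 2006] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

[Lei et al., 2015] Y. Lei, U. Dogan, A. Binder, and M. Kloft. Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. In *NIPS*, 2015.

[Li et al., 2019] J. Li, Y. Liu, R. Yin, and W. Wang. Multi-class learning using unlabeled samples: Theory and algorithm. In *IJCAI*, 2019.

[Long, 1995] P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1995.

[Maximov et al., 2018] Y. Maximov, M.-R. Amini, and Z. Harchaoui. Rademacher complexity bounds for a penalized multi-class semi-supervised algorithm. *JAIR*, 61, 2018.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[Pollack and Roy, 1993] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316, 1993.

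[van der Vaart and Wellner, 1996] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Vapnik, 1998] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[Xu and Raginsky, 2017] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NIPS*, 2017.
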